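\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\de}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tp}{\intercal}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\nrm}[1]{\lVert #1\rVert_2}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short cavity proof of the rank-one formula for sublinear-rank
symmetric matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayes-optimal inference of an $N\times M$ matrix with i.i.d.\
centered bounded entries from its Gram matrix in Gaussian noise. Barbier, Ko
and Rahman showed that the free entropy converges to the rank-one replica
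symmetric formula when $M=\mathrm{o}(\sqrt{\ln N})$ and the prior satisfies
two regularity hypotheses. We give a short, self-contained proof. It needs
neither hypothesis and bounds the error by a constant times $(M/N)^{1/3}$, so
it covers the whole conjectured range $M=\mathrm{o}(N)$. The proof consists of
three applications of one differentiation formula for Gaussian channels,
together with a cavity computation in which the rank stays fixed.
\end{abstract}

\section{Introduction}\label{s1}

Spiked matrix models are a basic testing ground for the question of how much
low-rank structure can be recovered from noisy data, with applications ranging
from sparse principal component analysis to community detection. In the
\textit{spiked Wigner model}, the observation is
\begin{equation}\label{model}
Y=\sqrt{\frac{\lambda}{N}}\,X_0X_0^\tp+Z .
\end{equation}
The signal $X_0\in\R^{N\times M}$ has a known prior $\pP_{X,N,M}$, and
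$\lambda\ge0$ is the signal-to-noise ratio (SNR). The noise $Z$ is symmetric
and independent of $X_0$, with independent entries $Z_{ij}\sim\mathcal N(0,1)$
for $i<j$ and $Z_{ii}\sim\mathcal N(0,2)$. The mutual information and the
optimal estimation error are both determined by the \textit{free entropy}
\begin{equation}\label{free}
F_{N,M}(\lambda):=\frac1{NM}\,\E\ln\int
\exp\Tr\Big(\frac12\sqrt{\frac\lambda N}\,YXX^\tp
-\frac{\lambda}{4N}(XX^\tp)^2\Big)\,\de\pP_{X,N,M}(X).
\end{equation}

For $M=1$, the limit of \eqref{free} has been established by several methods
\cite{BDMKLZ,LM,BM}, including a short argument of El Alaoui and Krzakala
\cite{EK}. For fixed $M$, Lelarge and Miolane \cite{LM} expressed it as a
supremum over $M\times M$ matrices, and the work of Reeves \cite{Reeves} gives
a formula of that kind for $M=\mathrm{o}(N^{1/20})$. Pourkamali, Barbier and
Macris \cite{PBM} conjectured that, for signals with i.i.d.\ entries, the
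scalar rank-one formula is valid whenever $M=\mathrm{o}(N)$. The analogous
statement for spherical integrals is a theorem of Husson and Ko \cite{HK}.

The closest earlier work is that of Barbier, Ko and Rahman \cite{BKR}, who
proved the conjecture for $M=\mathrm{o}(\sqrt{\ln N})$ under two additional
hypotheses on the prior. They reduce the matrix variational problem to a scalar
one at low and at high SNR, and join the two regimes by analytic continuation.
They then prove thermal concentration of the overlap matrix and run a
multiscale cavity method that adds both rows and columns. Morsi and Rahman
\cite{MR} have since used the same reduction strategy for even-order tensors of
fixed rank, again assuming analyticity.

Our purpose is to give a simpler proof of the theorem of \cite{BKR}. It rests
on two observations. First, the free entropy of a linear Gaussian channel with
i.i.d.\ inputs is at most that of the diagonal channel with the same singular
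values. This gives the reduction to rank one at every SNR at once, with no
study of maximizers. Second, the error in a cavity step is controlled by how
much the new row, if revealed, would improve the estimate of the old rows.
These improvements telescope in the number of revealed rows. No concentration
theorem and no cavity step in the rank is then needed, and the same few lines
work for all $M=\mathrm{o}(N)$.

Much of the framework is borrowed. The lower bound is Guerra's interpolation
\cite{Guerra}, as applied to this model in \cite{KXZ}. The upper bound follows
the Aizenman--Sims--Starr scheme \cite{ASS}, as in \cite{LM,BKR}. Revealing
part of the signal and averaging over the amount revealed is the pinning device
of \cite{Montanari,CKPZ}, also used in \cite{LM}. Reeves and Pfister \cite{RP}
used the one-measurement increments of the mean-square error in a related way
for linear estimation. The singular value inequality comes from integrating the
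data processing inequality behind the estimation-theoretic proofs
\cite{VG,GSV06} of the entropy power inequality and of its extension by Zamir
and Feder. Our contribution is the choice of the two paths in Section~\ref{s3}
and \S\ref{s5.1}, and the way they combine.

\section{Setting and main results}\label{s2}

\subsection{The replica symmetric formula at sublinear rank}\label{s2.1}

We write $|\cdot|$ for the Euclidean or Frobenius norm, and
$\nrm{V}:=(\E|V|^2)^{1/2}$ for a random vector or matrix $V$. The letters
$z,z',z''$ denote standard Gaussian vectors of the appropriate dimension,
independent of all variables introduced before them. Given a law $\pP_X$ on
$\R$ and $x_0\sim\pP_X$, set $\rho:=\E x_0^2$ and
\[
\psi(r):=\E\ln\int e^{\sqrt r\,zx+rx_0x-rx^2/2}\,\de\pP_X(x).
\]
The rank-one \textit{replica symmetric potential} and its supremum are
\[
F_1^{\mathrm{RS}}(q,\lambda):=\psi(\lambda q)-\frac{\lambda q^2}{4},
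\qquad
\phi(\lambda):=\sup_{q\in[0,\rho]}F_1^{\mathrm{RS}}(q,\lambda).
\]
Taking $q=0$ shows that $\phi\ge0$.

\begin{theorem}[Rank-one formula for every sublinear rank]\label{main}
Suppose that:
\begin{enumerate}[label=\upshape(A\arabic*),ref=(A\arabic*)]
\item\label{A1} the entries of $X_0$ are i.i.d.\ with law $\pP_X$;
\item\label{A2} $\pP_X$ is centered and supported in $[-D,D]$.
\end{enumerate}
Then, for all $\lambda\ge0$ and all integers $1\le M\le N$,
\begin{equation}\label{mainbound}
0\le F_{N,M}(\lambda)-\phi(\lambda)\le5\lambda D^4\Big(\frac MN\Big)^{1/3}.
\end{equation}
In particular, $F_{N,M}(\lambda)\to\phi(\lambda)$ along any sequence
$M=M_N=\mathrm{o}(N)$.

If $\phi$ is differentiable at $\lambda>0$, then
$F_1^{\mathrm{RS}}(\cdot,\lambda)$ has a unique maximizer $q^*(\lambda)$ in
$[0,\rho]$, and along any such sequence the minimum mean-square error satisfies
\begin{equation}\label{mmse}
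\mathrm{MMSE}_{N,M}(\lambda):=
\frac{\nrm{X_0X_0^\tp-\E[X_0X_0^\tp\mid Y]}^2}{N^2M}
\longrightarrow\rho^2-q^*(\lambda)^2 .
\end{equation}
At $\lambda=0$, where the potential vanishes identically, \eqref{mmse} holds
with $q^*(0):=0$.
\end{theorem}

Hypotheses \ref{A1} and \ref{A2} are in force from now on. Theorem~\ref{main}
contains \cite[Thm.~2.1]{BKR}, whose hypotheses (H1)--(H5) compare with ours as
follows.
\begin{enumerate}
\item Hypothesis (H1), that $M=\mathrm{o}(\sqrt{\ln N})$ and
$M_{N+1}-M_N\le1$, is relaxed to $M=\mathrm{o}(N)$.
\item Hypotheses (H2) and (H3) are \ref{A1} and \ref{A2}.
\item The analyticity hypothesis (H4) and the monotonicity hypothesis (H5) are
dropped. Under (H4), $\phi$ is analytic away from one point $\lambda_c$, so
\eqref{mmse} holds for all $0\le\lambda\ne\lambda_c$, as stated in \cite{BKR}.
\end{enumerate}

\subsection{Gaussian channels and the reduction to rank one}\label{s2.2}

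Let $U$ be a bounded random vector, and let $W$ be another random vector,
regarded as side information. With $\gamma$ the standard Gaussian measure, the
free entropy of the channel $U+z$ is the relative entropy
\begin{equation}\label{Fdef}
\begin{split}
\cF(U\mid W)&:=\E\,D_{\mathrm{KL}}(\pP_{U+z\mid W}\,\Vert\,\gamma)
=\E\ln L(U+z),\\
L(y)&:=\int e^{u\cdot y-|u|^2/2}\,\de\pP_{U\mid W}(u).
\end{split}
\end{equation}
We omit $W$ when there is no side information. For example,
$\psi(r)=\cF(\sqrt r\,x_0)$. For a matrix $X$ with rows $x_i$, put
\[
T(X):=\big((x_i\cdot x_j)_{i<j},\ (|x_i|^2/\sqrt2)_i\big),
\qquad\text{so that}\quad |T(X)|^2=\tfrac12|XX^\tp|^2 .
\]
Observing $Y$ amounts to observing $\sqrt{\lambda/N}\,T(X_0)+z$, and
\eqref{free} reads
\begin{equation}\label{FasF}
NM\,F_{N,M}(\lambda)=\cF\big(\sqrt{\lambda/N}\,T(X_0)\big).
\end{equation}

The next lemma lists all the tools that we use. They are standard, and the last
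is a form of the gradient formula of Palomar and Verd\'u \cite{PV}. Proofs are
included in Appendix~\ref{appA}.

\begin{lemma}[Basic rules]\label{rules}
Let $U,V$ be bounded random vectors.
\begin{enumerate}[label=\upshape(\alph*)]
\item $\cF((U,V)\mid W)=\cF(U\mid W)+\cF(V\mid W,U+z)$.
\item $0\le\cF(U\mid W)\le\frac12\nrm{U}^2$.
\item If $B$ is a deterministic matrix of operator norm at most one, then
\[
\nrm{\E[V\mid W,BU+z']}\le\nrm{\E[V\mid W,U+z]}.
\]
\item Let $U_t=B_tV$ for a continuous path of deterministic matrices $B_t$.
Then $\cF(U_t\mid W)$ is continuous in $t$. On any open interval where $B_t$ is
continuously differentiable, so is $\cF(U_t\mid W)$, and
\[
\frac{\de}{\de t}\cF(U_t\mid W)=\E\big[\dot U_t\cdot\E[U_t\mid W,U_t+z]\big].
\]
\end{enumerate}
\end{lemma}

A special case of (d) is the I-MMSE relation \cite{GSV05},
\begin{equation}\label{immse}
\frac{\de}{\de s}\cF(\sqrt s\,U\mid W)
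=\frac12\nrm{\E[U\mid W,\sqrt s\,U+z]}^2,\qquad s>0.
\end{equation}
By (c), the right-hand side is non-decreasing, so $\cF(\sqrt s\,U\mid W)$ is
convex in $s$. Equation \eqref{immse} also gives $\psi'\le\rho/2$. Hence
$F_1^{\mathrm{RS}}(\cdot,\lambda)$ is non-increasing on $[\rho,\infty)$, and
$F_1^{\mathrm{RS}}(q,\lambda)\le\phi(\lambda)$ for every $q\ge0$.

The reduction to rank one is the following statement, proved in
Section~\ref{s3}.

\begin{theorem}[Singular value inequality]\label{reduction}
Let $x\sim\pP_X^{\otimes M}$, let $A$ be a deterministic matrix with $M$
columns, and let $r_1,\dots,r_M$ be the eigenvalues of $A^\tp A$. Then
\begin{equation}\label{svi}
\cF(Ax)\le\sum_{j=1}^M\psi(r_j).
\end{equation}
Consequently, for all $\lambda\ge0$,
\begin{equation}\label{potential}
\cF(\sqrt\lambda\,Ax)-\frac\lambda4|A^\tp A|^2\le M\phi(\lambda).
\end{equation}
\end{theorem}

For $A=\sqrt Q$, the left-hand side of \eqref{potential} is $M$ times the
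rank-$M$ potential of \cite{BKR}. Equality holds at $Q=qI_M$ when $q$ maximizes
$F_1^{\mathrm{RS}}(\cdot,\lambda)$, so the two potentials have the same
supremum.

\subsection{Matching bounds from interpolation and the cavity method}
\label{s2.3}

Theorem~\ref{main} is deduced in \S\ref{s5.3} from two finite-size bounds,
which are proved in Sections~\ref{s4} and~\ref{s5} respectively.

\begin{proposition}[Lower bound]\label{lower}
For all $M,N\ge1$, we have $F_{N,M}(\lambda)\ge\phi(\lambda)$.
\end{proposition}

\begin{proposition}[Upper bound]\label{upper}
For all integers $1\le M\le K\le N$,
\[
F_{N,M}(\lambda)\le\phi(\lambda)
+\lambda D^4\Big(\frac{3K}{2N}+2\sqrt{\frac MK}\Big).
\]
\end{proposition}

Two elementary facts about Gram matrices will be used. Let $X$ be a bounded
random matrix, $\bar X:=\E[X\mid W]$ and $\Delta:=X-\bar X$. Then
$\E[XX^\tp\mid W]=\bar X\bar X^\tp+\E[\Delta\Delta^\tp\mid W]$. Both summands
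are positive semidefinite, so their inner product is non-negative, and
\begin{equation}\label{gram}
\nrm{\E[T(X)\mid W]}^2=\tfrac12\nrm{\E[XX^\tp\mid W]}^2
\ge\tfrac12\nrm{\bar X\bar X^\tp}^2=\tfrac12\nrm{\bar X^\tp\bar X}^2 .
\end{equation}
Also, if $X$ has $d$ independent rows distributed as $x\sim\pP_X^{\otimes M}$,
then
\begin{equation}\label{moment}
\nrm{XX^\tp}^2=d(d-1)M\rho^2+d\,\E|x|^4,
\qquad\text{where } |x|^2\le MD^2 .
\end{equation}

\section{Comparing the vector channel with scalar channels}\label{s3}

We raise all singular values together from zero, and stop each one when it
reaches its target. The directions still moving at time $t$ then have SNR $t$,
and no direction has more.

\begin{proof}[\textbf{Proof of Theorem \ref{reduction}}]
Take a singular value decomposition $A=\sum_j\sqrt{r_j}\,u_jv_j^\tp$, with the
sum over those $j$ for which $r_j>0$, and set
\[
A_t:=\sum_j\sqrt{\min(t,r_j)}\,u_jv_j^\tp,\qquad t\ge0 .
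\]
Thus $A_0=0$, and $A_t=A$ for large $t$. For $t>0$ different from every $r_j$,
we have $\dot A_t^\tp A_t=\frac12\sum_{j:\,r_j>t}v_jv_j^\tp$.
Lemma~\ref{rules}(d) therefore gives
\[
\frac{\de}{\de t}\cF(A_tx)
=\frac12\sum_{j:\,r_j>t}\nrm{\E[v_j\cdot x\mid A_tx+z']}^2
\le\frac12\sum_{j:\,r_j>t}\nrm{v_j\cdot\E[x\mid\sqrt t\,x+z]}^2 ,
\]
where the inequality is Lemma~\ref{rules}(c) with $B=A_t/\sqrt t$. The
coordinates of $\E[x\mid\sqrt t\,x+z]$ are i.i.d.\ and centered, and by
\eqref{immse} their variance is $2\psi'(t)$. Since $|v_j|=1$, we conclude that
\[
\frac{\de}{\de t}\cF(A_tx)\le\#\{j:r_j>t\}\,\psi'(t).
\]
Integrating over $t$ proves \eqref{svi}. Applied to $\sqrt\lambda A$, it bounds
the left-hand side of \eqref{potential} by
$\sum_{j=1}^MF_1^{\mathrm{RS}}(r_j,\lambda)\le M\phi(\lambda)$.
\end{proof}

\section{The lower bound: Guerra interpolation}\label{s4}

This step is standard \cite{KXZ,LM,BKR}, and a scalar interpolation parameter
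suffices.

\begin{proof}[\textbf{Proof of Proposition \ref{lower}}]
Fix $q\in[0,\rho]$. For $t\in[0,1]$, let
\[
U_t:=\big(\sqrt{t\lambda/N}\,T(X_0),\ \sqrt{(1-t)\lambda q}\,X_0\big).
\]
Then $\cF(U_1)=NM\,F_{N,M}(\lambda)$, while $\cF(U_0)=NM\psi(\lambda q)$ by
independence of the entries of $X_0$. Write $\bar X:=\E[X_0\mid U_t+z]$ and
$Q:=\bar X^\tp\bar X/N$. For $0<t<1$, Lemma~\ref{rules}(d) and \eqref{gram}
give
\begin{align*}
\frac{\de}{\de t}\cF(U_t)
&=\frac{\lambda}{2N}\nrm{\E[T(X_0)\mid U_t+z]}^2
-\frac{\lambda q}{2}\nrm{\bar X}^2\\
&\ge\frac{\lambda N}{4}\,\E\Tr(Q^2-2qQ)\ \ge\ -NM\frac{\lambda q^2}{4}.
\end{align*}
Integrating yields $F_{N,M}(\lambda)\ge F_1^{\mathrm{RS}}(q,\lambda)$, and $q$
was arbitrary.
\end{proof}

\section{The upper bound: A cavity method with revealed rows}\label{s5}

When a row $x$ is appended to a signal $X$, the new off-diagonal data have the
form $\sqrt s\,Xx+z$. Theorem~\ref{reduction} would apply to this channel if
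$X$ were known. We first bound the cost of replacing $X$ by its posterior mean,
and then show that this cost is small on average.

\subsection{Replacing the signal by its posterior mean}\label{s5.1}

\begin{lemma}[Replacement bound]\label{replace}
Let $X$ be a bounded random matrix with $M$ columns, let
$\bar X:=\E[X\mid W]$, and let $x\sim\pP_X^{\otimes M}$ be independent of
$(X,W)$. For $s\ge0$, set
\[
y:=\sqrt s\,Xx+z,\qquad\delta:=\nrm{\E[X\mid W,x,y]-\bar X}.
\]
Then
\[
\cF(\sqrt s\,Xx\mid W)\le\cF(\sqrt s\,\bar Xx\mid W)
+sD^2\sqrt M\,\nrm{X}\,\delta .
\]
\end{lemma}

\begin{proof}
Let $\Delta:=X-\bar X$ and $U_t:=\sqrt s\,(\bar X+t\Delta)x$ for $t\in[0,1]$.
Lemma~\ref{rules}(d) applies with $V=(\bar Xx,\Delta x)$. Moving the
conditional expectation onto the other factor and using the Cauchy--Schwarz
inequality, we get
\[
\frac{\de}{\de t}\cF(U_t\mid W)
=\sqrt s\,\E\big[U_t\cdot\E[\Delta x\mid W,U_t+z]\big]
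\le\sqrt s\,\nrm{U_t}\,\nrm{\E[\Delta x\mid W,U_t+z]}.
\]
Since $\E xx^\tp=\rho I_M$ and $\E[\Delta\mid W]=0$, the first norm satisfies
\[
\nrm{U_t}^2=s\rho\big(\nrm{\bar X}^2+t^2\nrm{\Delta}^2\big)
\le sD^2\nrm{X}^2 .
\]
The second norm can only increase if we also condition on $x$. Once $W$ and $x$
are known, so is $\bar Xx$, and it may be subtracted from or added to the
observation. Hence
\begin{align*}
\nrm{\E[\Delta x\mid W,U_t+z]}
&\le\nrm{\E[\Delta x\mid W,x,\,t\sqrt s\,\Delta x+z]}\\
&\le\nrm{\E[\Delta x\mid W,x,\,\sqrt s\,\Delta x+z]}\\
&=\nrm{\E[\Delta\mid W,x,y]\,x}\ \le\ D\sqrt M\,\delta .
\end{align*}
The second line is Lemma~\ref{rules}(c) with $B=tI$, and the last inequality
uses $|x|\le D\sqrt M$. Integrating over $t$ finishes the proof.
\end{proof}

\subsection{Adding one row}\label{s5.2}

Fix $M$ and $\lambda>0$. The \textit{$(n,k)$-system} has a signal $X$ with
$n+k$ independent rows of law $\pP_X^{\otimes M}$. Of these, $n$ are hidden and
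$k$ are revealed, and we call the latter $X_{\mathrm{rev}}$. At SNR $s$, its
data and its free entropy are
\[
W:=\big(X_{\mathrm{rev}},\ \sqrt s\,T(X)+z\big),\qquad
G_{n,k}(s):=\cF\big(\sqrt s\,T(X)\mid X_{\mathrm{rev}}\big).
\]
For an integer $K\ge M$, we average over the number of revealed rows:
\[
g_n:=\frac1K\sum_{k=0}^{K-1}G_{n,k}(\lambda/n).
\]

\begin{lemma}[Cavity increment]\label{increment}
For all $n\ge K$,
\[
g_{n+1}-g_n\le M\phi(\lambda)+2\lambda D^4M\sqrt{M/K}.
\]
\end{lemma}

\begin{proof}
Put $s:=\lambda/(n+1)$. Let $X,W$ be the signal and data of the $(n,k)$-system
at SNR $s$. Let $\bar X,x,y$ and $\delta=\delta_k$ be as in
Lemma~\ref{replace}, and set $A:=\bar X/\sqrt{n+1}$.

\textit{Step 1: Adding a hidden row.} Appending $x$ to $X$ adds the coordinates
$Xx$ and $|x|^2/\sqrt2$ to $T(X)$. By Lemma~\ref{rules}(a) and (b),
\[
G_{n+1,k}(s)-G_{n,k}(s)\le\cF(\sqrt s\,Xx\mid W)+\tfrac14sD^4M^2 .
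\]
For $k<K\le n$ we have $\nrm{X}^2\le2nMD^2$, so Lemma~\ref{replace} gives
\begin{equation}\label{step1}
G_{n+1,k}(s)-G_{n,k}(s)\le\cF(\sqrt\lambda\,Ax\mid W)
+sD^3M\sqrt{2n}\,\delta_k+\tfrac14sD^4M^2 .
\end{equation}

\textit{Step 2: Rescaling the SNR.} By convexity of $G_{n,k}$, followed by
\eqref{immse} and \eqref{gram},
\begin{equation}\label{step2}
G_{n,k}(\lambda/n)-G_{n,k}(s)\ge\frac{\lambda\,G_{n,k}'(s)}{n(n+1)}
\ge\frac{\lambda\nrm{\bar X^\tp\bar X}^2}{4n(n+1)}
\ge\frac\lambda4\,\E|A^\tp A|^2 .
\end{equation}
The matrix $A$ is a function of $W$, and $x$ is independent of $W$. We may
therefore apply \eqref{potential} conditionally on $W$. Subtracting
\eqref{step2} from \eqref{step1} then yields
\begin{equation}\label{step12}
G_{n+1,k}(s)-G_{n,k}(\lambda/n)\le M\phi(\lambda)
+sD^3M\sqrt{2n}\,\delta_k+\tfrac14sD^4M^2 .
\end{equation}

\textit{Step 3: Averaging over $k$.} Let $e_k:=\nrm{X-\bar X}^2$. Revealed rows
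contribute nothing to $e_k$, so it is the mean-square error on the $n$ hidden
rows of the $(n,k)$-system at SNR $s$. Now $(W,x,y)$ is the data of the
$(n,k+1)$-system at the same SNR, with $x$ as the extra revealed row. The only
observation missing is the diagonal one attached to $x$, which is a function of
$x$ and independent noise, and so does not affect the posterior. By the
Pythagorean theorem,
\[
\delta_k^2=e_k-e_{k+1}.
\]
These terms telescope, so by the Cauchy--Schwarz inequality,
\[
\frac1K\sum_{k=0}^{K-1}\delta_k\le\sqrt{\frac{e_0}{K}}\le D\sqrt{\frac{nM}{K}} .
\]
Average \eqref{step12} over $k$, and use $sn\le\lambda$ and $s\le\lambda/K$.
This gives
\[
g_{n+1}-g_n\le M\phi(\lambda)
+\lambda D^4M\Big(\sqrt{\frac{2M}{K}}+\frac{M}{4K}\Big).
\]
The lemma follows because $M\le K$ and $\sqrt2+\frac14<2$.
\end{proof}

\subsection{Proof of Proposition \ref{upper} and Theorem \ref{main}}
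\label{s5.3}

\begin{proof}[\textbf{Proof of Proposition \ref{upper}}]
Both sides vanish at $\lambda=0$, so let $\lambda>0$. In the $(N,k)$-system,
discard the coordinates of $T(X)$ that involve a revealed row. By
Lemma~\ref{rules}(a) and (b), this can only decrease the free entropy. What
remains is independent of $X_{\mathrm{rev}}$, and at SNR $\lambda/N$ it is the
model \eqref{model}. Thus, by \eqref{FasF},
\[
NM\,F_{N,M}(\lambda)\le g_N .
\]
At the other end, the $(K,k)$-system has at most $2K$ rows.
Lemma~\ref{rules}(b) and \eqref{moment} give
\[
g_K\le\frac{\lambda}{4K}\,D^4\big(4K^2M+2KM^2\big)\le\frac32\lambda D^4KM .
\]
Summing Lemma~\ref{increment} over $K\le n<N$ and using $\phi\ge0$, we obtain
\[
NM\,F_{N,M}(\lambda)\le\frac32\lambda D^4KM
+NM\Big(\phi(\lambda)+2\lambda D^4\sqrt{M/K}\Big).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Take $K:=\lceil M^{1/3}N^{2/3}\rceil$, which lies in $[M,N]$. Then
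$K/N\le2(M/N)^{1/3}$ and $\sqrt{M/K}\le(M/N)^{1/3}$, so
Propositions~\ref{lower} and~\ref{upper} give \eqref{mainbound}.

The MMSE follows by the usual convexity argument \cite{LM}. Let
$M=\mathrm{o}(N)$ and $\lambda>0$. By \eqref{FasF}, \eqref{immse} and
\eqref{moment},
\begin{equation}\label{mmseF}
\mathrm{MMSE}_{N,M}(\lambda)
=\frac{\nrm{X_0X_0^\tp}^2-\nrm{\E[X_0X_0^\tp\mid Y]}^2}{N^2M}
=\rho^2-4F_{N,M}'(\lambda)+\mathrm{o}(1).
\end{equation}
Suppose that $\phi$ is differentiable at $\lambda$. The functions $F_{N,M}$ are
convex and converge pointwise to $\phi$, so
$F_{N,M}'(\lambda)\to\phi'(\lambda)$. Let $q\in[0,\rho]$ be any maximizer of
the continuous function $F_1^{\mathrm{RS}}(\cdot,\lambda)$. For all $\mu>0$,
\[
\phi(\mu)\ge F_1^{\mathrm{RS}}(\lambda q/\mu,\mu)
=\psi(\lambda q)-\frac{\lambda^2q^2}{4\mu},
\]
with equality at $\mu=\lambda$. The two sides thus have the same derivative
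there, that is, $\phi'(\lambda)=q^2/4$. This shows that $q$ is unique, and
\eqref{mmse} follows from \eqref{mmseF}.

Finally, at $\lambda=0$ we have $\E[X_0X_0^\tp\mid Y]=M\rho I_N$, whose squared
norm is $NM^2\rho^2=\mathrm{o}(N^2M)$. The first equality in \eqref{mmseF}
still holds and gives the limit $\rho^2$.
\end{proof}

\appendix

\section{The basic rules for Gaussian channels}\label{appA}

\begin{proof}[\textbf{Proof of Lemma \ref{rules}}]
(a) This is the chain rule for relative entropy, applied to the conditional law
of $(U+z,V+z')$ given $W$ and the product measure $\gamma\otimes\gamma$.

(b) Relative entropy is non-negative and convex. Given $W$, the law of $U+z$ is
a mixture of the laws $\mathcal N(u,I)$, and
$D_{\mathrm{KL}}(\mathcal N(u,I)\,\Vert\,\gamma)=|u|^2/2$.

(c) We may realize the noise as $z'=Bz+(I-BB^\tp)^{1/2}z''$. Then $BU+z'$ is a
function of $U+z$ and the independent vector $z''$. Hence $\E[V\mid W,BU+z']$
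is a conditional expectation of $\E[V\mid W,U+z,z'']=\E[V\mid W,U+z]$, and
conditional expectation contracts $\nrm{\cdot}$.

(d) We have $\cF(U_t\mid W)=\E\ln L_t(U_t+z)$, where
\[
L_t(y):=\int e^{(B_tv)\cdot y-|B_tv|^2/2}\,\de\pP_{V\mid W}(v).
\]
Since $V$ is bounded, $\ln L_t(y)$ is $O(1+|y|)$, uniformly in $W$ and locally
uniformly in $t$. The same holds for its gradient in $y$ and, where $B_t$ is
continuously differentiable, for its derivative in $t$. Dominated convergence
gives the stated regularity, together with
\[
\frac{\de}{\de t}\cF(U_t\mid W)
=\E\big[\dot U_t\cdot(\nabla\ln L_t)(U_t+z)\big]
+\E\Big[\frac{\partial_tL_t}{L_t}(U_t+z)\Big].
\]
By Bayes' rule, $(\nabla\ln L_t)(U_t+z)=\E[U_t\mid W,U_t+z]$. Given $W$, the
vector $U_t+z$ has density $L_t$ with respect to $\gamma$. The last term
therefore equals $\E\int\partial_tL_t\,\de\gamma$, which vanishes because
$\int L_t\,\de\gamma=1$ for all $t$.
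\end{proof}

\end{document}
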